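\documentclass[twocolumn,prl,10pt]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\Abg}{A_{\mathrm{bg}}}
\newcommand{\Bper}{B_{\mathrm{per}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Semisimple Gauge Theories as Limits of Gaussian Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wide networks of independent neurons are Gaussian, so interactions in neural network field theory are usually obtained by correlating the neurons. We show that this is unnecessary for the Wilson lines of a compact connected semisimple gauge group. In any dimension $d\ge2$, every probability law for Wilson lines that is invariant under translations and under $x\mapsto-x$ is, on any countable family of polygons, a limit in law of stationary Gaussian gauge fields. These fields are infinite-width limits of the cosine network recently used for Maxwell theory, with a color index and independent neurons. Examples include four-dimensional $SU(3)$ lattice Yang--Mills theory at every coupling and two-dimensional continuum Yang--Mills theory. Both symmetries are necessary, and the statement fails if the gauge algebra has a $\mathfrak u(1)$ factor. For gauge-invariant observables, one Gaussian field suffices if its cutoff is removed along a suitable sequence, and its propagator can be the free one below any given momentum. The approximating densities are anisotropic, and we obtain no rate of convergence.
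\end{abstract}

\maketitle

\textbf{Introduction.}---A Euclidean field theory can be specified by a neural network and a probability distribution for its parameters. This is the idea of neural network field theory (NN-FT) \cite{HMS,Halverson}. The simplest ensembles have independent neurons. They can be sampled directly, but the central limit theorem makes them Gaussian at infinite width. Interactions are therefore sought at finite width or in correlations between neurons \cite{Demirtas,Harvey}. For scalars this picture is well supported. Frank constructs $\phi^4_2$ by reweighting the parameter density \cite{Frank}, while Jejjala and Robinson show that a positive magnetization coupling bounds the width of any sum of independent, identically distributed (i.i.d.) neurons \cite{JR}.

Ferko, Hackett and Halverson recently realized Maxwell theory with i.i.d.\ cosine neurons whose output weights are conditioned on their input weights \cite{FHH}. They left Yang--Mills theory open. Since non-Abelian gauge transformations mix momenta, they suggested that one might need a larger architecture, or a gauge invariance that appears only in an infinite-width closure.

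In this Letter we compute that closure. We keep their architecture, add a color index, and allow the frequency distribution and the conditional covariance to vary. For a compact connected semisimple gauge group in $d\ge2$ dimensions, we establish three properties:
\begin{enumerate}[label=(\roman*)]
\item\label{p:lines} On a lattice, or on a countable system of segments in the continuum, the limiting laws of the Wilson lines are exactly the laws invariant under translations and $x\mapsto-x$.
\item\label{p:rot} One random rotation, shared by all neurons, makes the network exactly Euclidean covariant. Such networks still reach every rotation-invariant limit of continuous random gauge fields that have the symmetries in \ref{p:lines}.
\item\label{p:gauge} Local gauge invariance holds in the limit whenever the target has it. Gauge-invariant observables can be obtained from one fixed Gaussian field by raising its cutoff along a sequence.
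\end{enumerate}

The reason is that a non-Abelian Wilson line is a nonlinear function of the gauge field. Two fast waves with non-commuting colors act on it like a slow field proportional to the product of their amplitudes. Iterating this effect lets the path-ordered exponential evaluate polynomials in Gaussian variables, and these polynomials can approximate the target.

Generating Lie brackets by fast oscillations is a classical technique in control theory \cite{KJ,SL} and in approximations of stochastic differential equations \cite{McShane,FO}. There the amplitudes and phases of the oscillations are designed around the desired limit. That freedom is absent here, because distinct modes of a stationary Gaussian field are independent and have uniformly random phases. The main work is to recover coherent, non-Gaussian structure from such modes.

The closest result in NN-FT is the universality theorem of \cite{FHM}, which represents any random tempered distribution using an unrestricted measurable architecture. Trivializing maps \cite{LuscherMap} also use a nonlinear map adapted to the theory. Here the architecture is fixed, and only a covariance is adapted. In two dimensions, Yang--Mills theory has long been known to be Gaussian in a non-stationary axial gauge \cite{GKS,Driver}. Our result is an approximate, stationary counterpart in every dimension. It approximates a given theory and does not construct the four-dimensional continuum limit.

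\medskip
\textbf{Review of NN-FT.}---An NN-FT consists of an architecture $\phi_\theta$ and a law for the parameters $\theta$, and observables are averaged over that law. In the cos-net of \cite{Halverson}, each neuron is a plane wave with a random amplitude, frequency and phase. A transformation of the field is a symmetry if it can be absorbed into a change of parameters that preserves their law \cite{MSH}. The Maxwell network of \cite{FHH} has vector amplitudes. Its frequency density is proportional to $|w|^{-2}$ on a ball, and the covariance of the amplitude given $w$ is the polarization tensor of a covariant gauge.

\medskip
\textbf{Non-Abelian Fields from NN-FT.}---Let $G$ be a compact connected group of unitary matrices with Lie algebra $\fg$, and let $d\ge2$. The architecture is
\begin{equation}\label{eq:arch}
\boxed{\;A(x)=\frac1{\sqrt N}\sum_{i=1}^N u_i\cos(w_i\cdot x+b_i)\;}
\end{equation}
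with $u_i\in\fg\otimes\bR^d$. The neurons are i.i.d., with
\begin{gather}
w_i\sim p,\qquad u_i\,|\,w_i\sim\cN\bigl(0,\Sigma(w_i)\bigr),\notag\\
b_i\sim\mathrm{Uniform}[0,2\pi),\label{eq:density}
\end{gather}
and $b_i$ independent of $(u_i,w_i)$. We take $p$ compactly supported and $\Sigma$ bounded. The \emph{infinite-width field} is the smooth centered Gaussian field with covariance $\frac12\bE_w[\Sigma(w)\cos(w\cdot(x-y))]$.

Finitely supported $p$ will be enough. A \emph{Gaussian net} is a finite sum
\begin{equation}\label{eq:net}
A(x)=\sum_l u_l\,\re\bigl(\zeta_l\,e^{iw_l\cdot x}\bigr),
\end{equation}
where $u_l\in\fg\otimes\bR^d$ and $w_l\in\bR^d$ are fixed and the $\zeta_l$ are independent standard complex Gaussians. It is the infinite-width field for $p$ uniform on $\{w_l\}$ and $\Sigma(w)=p(w)^{-1}\sum_{l:\,w_l=w}u_lu_l^\top$. These neurons lie in a finite-dimensional space of functions. The ordinary central limit theorem therefore shows that (\ref{eq:arch}) converges in law to (\ref{eq:net}), uniformly in $x$.

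By a connection we mean a continuous map $A:\bR^d\to\fg\otimes\bR^d$, and we write $A_x(v)=A_\mu(x)v^\mu$. The Wilson line along the segment from $x$ to $y=x+v$ is $U_A(x,y)=V(1)$, where
\begin{equation}\label{eq:ode}
V'(t)=V(t)\,A_{x+tv}(v),\qquad V(0)=1.
\end{equation}
A random connection is \emph{symmetric} if $-A(-x)$ and every translate $A(x+c)$ have the law of $A(x)$.

The targets need not come from connections. Fix a countable additive subgroup $\Gamma\subset\bR^d$ and a nonempty set $\cD$ of directions of nonzero vectors in $\Gamma$. A \emph{link} is a segment with endpoints in $\Gamma$ and direction in $\cD$. A \emph{gauge theory} is a probability law for variables $U(x,y)\in G$ on the links such that
\begin{equation}
U(x,y)U(y,z)=U(x,z),\qquad U(x,x)=1,
\end{equation}
whenever $x,y,z\in\Gamma$ lie on a line with direction in $\cD$. It is \emph{symmetric} if it is invariant under $x\mapsto\pm x+\gamma$ for all $\gamma\in\Gamma$.

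For a lattice theory, $\Gamma=\bZ^d$ and $\cD$ consists of the axes. For a continuum theory, we allow all directions and let $\Gamma$ contain the vertices of any countable family of polygons. Convergence of theories means convergence of the joint law of every finite set of link variables.

\begin{theorem}\label{thm:main}
Let $G$ be compact, connected and semisimple. A gauge theory on $(\Gamma,\cD)$ is a limit of the Wilson lines of infinite-width fields (\ref{eq:arch})--(\ref{eq:density}) if and only if it is symmetric. The approximants may be taken to be Gaussian nets, or networks (\ref{eq:arch})--(\ref{eq:density}) of growing finite width.

If $G$ is compact and connected but not semisimple, some symmetric theory is not a limit of infinite-width fields.
\end{theorem}

\medskip
\textbf{Wilson line correlators.}---We first prove Theorem~\ref{thm:main}, which is property \ref{p:lines}. Fix a basis $n_1,\dots,n_d$ of $\bR^d$, and let
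\begin{equation}
\cS=\{(x,y):\ n_\nu\cdot(y-x)\neq0\text{ for all }\nu\}
\end{equation}
be the set of \emph{transversal} segments. Let $n$ be one of the $n_\nu$, let $C$ be a connection, and let $F:\bR^d\to\fg_\bC\otimes\bR^d$ be smooth. Consider
\begin{equation}\label{eq:wave}
C+\sqrt K\,\re\bigl(F\,e^{iKn\cdot x}\bigr).
\end{equation}
Appendix~\ref{app:avg} shows that its Wilson lines converge as $K\to\infty$, locally uniformly on $\cS$. The limit solves (\ref{eq:ode}) with generator
\begin{equation}\label{eq:avg}
\boxed{\;C(v)-\frac{[\re F(v),\,\im F(v)]}{2\,n\cdot v}\;.}
\end{equation}

We use two special cases. Let $H,X,X'\in\fg$, let $f,\alpha,\beta$ be smooth complex functions, and let $\tau$ be smooth with values in $\fg_\bC\otimes\bR^d$. In \emph{mixing}, we send $K\to\infty$ and then $\epsilon\to0$, and
\begin{equation}\label{eq:mix}
F=\frac{2i}{\epsilon}fH\otimes n+\epsilon\tau
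\quad\text{gives}\quad C+\re\bigl(\bar f\,[H,\tau]\bigr).
\end{equation}
In \emph{rectification}, we send $K\to\infty$, and
\begin{align}
&F=(\alpha X+\beta X')\otimes n\notag\\
&\qquad\text{gives}\quad C-\tfrac12\im(\bar\alpha\beta)\,[X,X']\otimes n.\label{eq:rect}
\end{align}

Mixing copies one Gaussian amplitude onto many independent carrier waves, and then multiplies the copies together. Rectification removes the carriers. Semisimplicity ensures that every color can be produced in this way. Appendix~\ref{app:core} turns this outline into a proof of the following statement.

\begin{proposition}\label{prop:core}
Let $G$ be semisimple. Fix the basis $n_\nu$ and numbers $s>1$, $\eta>0$, $\Lambda_0>0$. Let $\Abg$ be any random connection, and let $B$ be an independent symmetric random connection. There are Gaussian nets $A_k$, independent of $\Abg$ and each satisfying
\begin{equation}\label{eq:small}
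|w_l|>\Lambda_0\ \text{ for all }l,\qquad \sum_l\frac{|u_l|^2}{|w_l|^{s}}<\eta,
\end{equation}
such that $U_{\Abg+A_k}\to U_{\Abg+B}$ in law, for the topology of locally uniform convergence on $\cS$.
\end{proposition}

Now take a symmetric theory and finitely many links. By Lemma~\ref{lem:dense} in Appendix~\ref{app:dense}, their joint law is approximated by the Wilson lines of a symmetric random connection $B$. Choose a basis for which these links are transversal, and apply Proposition~\ref{prop:core} with $\Abg=0$. Exhausting the links gives a convergent sequence of Gaussian nets. Each can be replaced by a sufficiently wide finite network.

Conversely, a translation is absorbed into the biases, and $A(x)\mapsto-A(-x)$ is absorbed by $b_i\mapsto\pi-b_i$. All the networks are therefore symmetric, and so are their limits.

Finally, if $G$ is not semisimple, it has a nontrivial character $\chi:G\to U(1)$. For an infinite-width field, $\chi(U)=e^{i\Phi}$ with $\Phi$ a centered Gaussian. Hence
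\begin{equation}\label{eq:abelian}
\langle\chi(U)^2\rangle=\langle\chi(U)\rangle^4
\end{equation}
for every link or loop, and this identity survives limits. A constant connection with a uniformly random sign is symmetric and gives $\cos2t$ and $\cos^4t$ for the two sides on a link, where $t$ can be chosen freely. This completes the proof of Theorem~\ref{thm:main}.

\medskip
\textbf{Transformation under rotations.}---Property \ref{p:rot} requires one sequence of networks that works for all segments at once.

\begin{theorem}\label{thm:all}
Let $G$ be semisimple, and let $B_k$ be any sequence of symmetric random connections. There are Gaussian nets $A_k$ such that
\begin{equation}\label{eq:same}
\bE\,\mathcal O(U_{A_k})-\bE\,\mathcal O(U_{B_k})\longrightarrow0
\end{equation}
for every continuous function $\mathcal O$ of the Wilson lines on finitely many segments in $\bR^d$. The same holds for networks (\ref{eq:arch})--(\ref{eq:density}) of growing finite width.
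\end{theorem}

To prove this, use at stage $k$ the Vandermonde basis $n_\nu=(1,\nu/k,\dots,(\nu/k)^{d-1})$. Consider the compact set of segments with $|x|,|y|\le k$ and $|n_\nu\cdot(y-x)|\ge k^{-d}$ for all $\nu$. Proposition~\ref{prop:core} gives a net whose Wilson lines are within Prokhorov distance $1/k$ of those of $B_k$, in the supremum metric on this set. For fixed $v\ne0$, we have $|n_\nu\cdot v|\ge c_v\,k^{1-d}$ for large $k$, with $c_v>0$. Every segment thus lies in these sets for all large $k$, which proves (\ref{eq:same}). Finite width follows as before.

The $B_k$ may be the outputs of any continuous architecture with arbitrarily correlated parameters, as long as they are symmetric. Within this class, depth and correlations add no new limits for polygonal Wilson lines.

Now draw one Haar-random $R\in O(d)$ and replace every $(u_i,w_i)$ by $(Ru_i,Rw_i)$. The resulting field $A^R(x)=RA(R^{-1}x)$ is a vector in ensemble at every width, because a rotation can be absorbed into $R$. Its Wilson lines are $U_A(R^{-1}x,R^{-1}y)$.

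Suppose that $\bE\,\mathcal O(U_{B_k})$ converges to the same value for all $O(d)$ images of $\mathcal O$. By (\ref{eq:same}) and dominated convergence in $R$, the expectation in $A_k^R$ converges to that value too. This proves \ref{p:rot}. In this version the neurons are independent only conditionally on $R$.

\medskip
\textbf{Gauge invariance.}---We turn to \ref{p:gauge}. A gauge transformation acts by
\begin{align}
A&\mapsto A^g=g^{-1}Ag+g^{-1}dg,\notag\\
U(x,y)&\mapsto g(x)^{-1}U(x,y)\,g(y).\label{eq:gauge}
\end{align}

\emph{Invariance of the limit}. Theorem~\ref{thm:main} controls open Wilson lines as well as loops. If the target is invariant under (\ref{eq:gauge}), the effect of any fixed gauge transformation on a link correlator of the networks therefore tends to zero.

Sometimes only the gauge-invariant observables of a target are symmetric, as happens in axial gauge. We then apply independent Haar-random $g(x)$ at all $x\in\Gamma$. Every observable acquires the expectation of its gauge average, so the new law is symmetric, and Theorem~\ref{thm:main} applies to it.

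\smallskip
\emph{One Gaussian field}. The Maxwell construction takes $N\to\infty$ and then removes the cutoff from a fixed propagator. For gauge-invariant observables we can do the same.

\begin{theorem}\label{thm:one}
Let $G$ be semisimple, and fix a symmetric theory on $(\Gamma,\cD)$, $s>1$ and $\eta>0$. Let $A_{\Lambda_0}$ be any infinite-width field with frequencies $|w|\le\Lambda_0$. There are countably many $(u_l,w_l)$ satisfying (\ref{eq:small}), with finitely many $w_l$ in each ball, and cutoffs $\Lambda_k\to\infty$ with the following property. For
\begin{equation}
A_\Lambda=A_{\Lambda_0}+\sum_{|w_l|\le\Lambda}u_l\re\bigl(\zeta_le^{iw_l\cdot x}\bigr),
\end{equation}
with the $\zeta_l$ independent of $A_{\Lambda_0}$, the expectation of every continuous gauge-invariant function of finitely many links converges to its target value along $\Lambda=\Lambda_k$.
\end{theorem}

Each new shell of frequencies will screen the earlier ones. Enumerate a countable uniformly dense set of such observables. Suppose that $\Abg=A_{\Lambda_{k-1}}$ has been built, and consider the first $k$ observables. By Lemmas~\ref{lem:per} and~\ref{lem:dense}, there is an odd $\ell\bZ^d$-periodic connection $\Bper$ such that $\Bper(x+Y)$, with $Y$ uniform in a period cell, reproduces their expectations to within $1/k$.

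Since $\fg$ has no center, the Haar average of $\Ad$ vanishes. We can approximate this average by an average over finitely many group elements. Since $G$ is connected, there is a smooth, even, $1$-periodic path $h:\bR\to G$ that spends nearly all its time at these elements, in equal shares. Thus $\mathcal M=\int_0^1\Ad_{h(t)}dt$ can be made arbitrarily small.

Choose $m\in\ell^{-1}\bZ^d$ orthogonal to none of the links involved, and put $g(x)=h(Km\cdot x)$ with $K$ an integer. Then $\Bper^g$ is again odd and periodic. Moreover, $\Abg(x)+\Bper^g(x+Y)$ is gauge equivalent to
\begin{equation}
\Ad_{g(x+Y)}\Abg(x)+\Bper(x+Y).
\end{equation}
By Appendix~\ref{app:avg}, we may replace $\Ad_g$ by $\mathcal M$ on these links as $K\to\infty$. For small $\mathcal M$ and large $K$, the expectations are therefore within $2/k$ of the target.

Apply Proposition~\ref{prop:core} to $B=\Bper^g(\cdot+Y)$, with $\Lambda_{k-1}$ and $2^{-k}\eta$ in (\ref{eq:small}). Adding the resulting net to $\Abg$ gives errors below $3/k$. Choose $\Lambda_k\ge k$ above all the frequencies used so far. Induction on $k$ proves Theorem~\ref{thm:one}.

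In $d=4$ we may take $A_{\Lambda_0}$ to be $\dim G$ copies of the Maxwell field of \cite{FHH}. The gluon propagator is then exactly free below $\Lambda_0$. The added modes obey $\sum_{|w_l|\le\Lambda}|u_l|^2<\eta\Lambda^s$. For $s<2$, this grows more slowly than the pointwise variance of the Maxwell field, which is of order $\Lambda^2$.

\medskip
\textbf{Examples.}---Wilson's lattice measure \cite{Wilson} on a periodic box, extended periodically to $\bZ^d$, is symmetric. So is every infinite-volume limit point of such measures. Theorems~\ref{thm:main} and~\ref{thm:one} thus apply to four-dimensional $SU(3)$ lattice Yang--Mills theory at every coupling. They also apply after two degenerate flavors of Wilson quarks are integrated out, since the resulting weight is symmetric and non-negative. The approximating fields live on $\bR^4$ and have continuous translation symmetry.

Continuum Yang--Mills theory on the plane \cite{GKS,Driver} has Euclidean-invariant gauge-invariant observables. For semisimple $G$, it is therefore covered on any countable family of polygons. A four-dimensional continuum theory would be covered in the same way, provided that it supplies a Euclidean-invariant law for holonomies modulo gauge, for instance at positive gradient-flow time \cite{LuscherFlow}.

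Compact $U(1)$ theory behaves differently. For the two-dimensional Wilson action at small inverse coupling $\beta_{\rm W}$, the two sides of (\ref{eq:abelian}) for a plaquette are $\beta_{\rm W}^2/8$ and $\beta_{\rm W}^4/16$ to leading order. No sequence of infinite-width fields reproduces it.

\medskip
\textbf{Discussion.}---We have determined the Wilson line limits of the colored cos-net with independent neurons for every compact connected semisimple group. Apart from two spacetime symmetries, the Gaussian nature of the infinite-width field places no restriction on them.

This is consistent with the known limitations of NN-FT. The bounds of \cite{JR} concern linear functionals of the field, and ours are Gaussian at infinite width. In fact, letting $\eta\to0$ in (\ref{eq:small}) makes the smeared fields tend to zero while the Wilson lines tend to an interacting theory. The obstructions to reflection positivity in \cite{Harvey,FM} also remain in force. We obtain that property only in the limit, and only when the target has it.

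The construction is not an efficient sampler. It takes the target law as input and uses many widely separated frequencies, for which we give no bounds. It also does not control local composites such as $\operatorname{tr}F_{\mu\nu}F^{\mu\nu}$ evaluated on the approximants.

Three questions follow. The first is the smallest width and cutoff needed for a given accuracy. The second is whether $p$ and $\Sigma$ can be learned from an action, since Theorem~\ref{thm:main} shows that this variational family is large enough. The third is whether Yang--Mills theory can be reached with an isotropic or color-diagonal $\Sigma$ and $p$, without any shared random frame. Our proof relies on preferred directions in both spacetime and color space.

\appendix
\setcounter{secnumdepth}{1}
\onecolumngrid

\section{Averaging of fast oscillations}\label{app:avg}

We use the operator norm. Let $a,\tilde a:[0,1]\to\fg$ be continuous and bounded by $c$. Let $V'=Va$ and $\tilde V'=\tilde V\tilde a$, with both solutions starting at $1$. Integrating $(V\tilde V^{-1})'=V(a-\tilde a)\tilde V^{-1}$ by parts and using unitarity gives
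\begin{equation}\label{eq:stab}
|V(1)-\tilde V(1)|\le(1+2c)\,\sup_{t\le1}\Bigl|\int_0^t(a-\tilde a)\Bigr| .
\end{equation}
In particular, Wilson lines depend continuously on the connection under locally uniform convergence.

Next let $\rho$ be continuous and periodic with mean zero, and let $C'$ be a connection. The integral of $\rho(Km\cdot x+t_0)\,C'(x)$ along any part of a segment with $m\cdot v\neq0$ tends to zero as $K\to\infty$. To see this, approximate $C'$ by a step function along the segment. The convergence is uniform in $t_0$ and on compact sets of such segments. By (\ref{eq:stab}), finitely many terms of this kind can be dropped in the limit from any locally uniformly bounded family of connections.

We now derive (\ref{eq:avg}), a form of the averaging formula of \cite{KJ}. Along the segment $x+tv$, write
\[
q=n\cdot v,\qquad \varphi=Kn\cdot(x+tv),\qquad F(v)=F_1+iF_2,\qquad
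\lambda=\frac{F_1\sin\varphi+F_2\cos\varphi}{q\sqrt K}.
\]
All error terms below are uniform on compact subsets of $\cS$. We have $\lambda=O(K^{-1/2})$ and $\lambda'=O(K^{1/2})$. The generator of (\ref{eq:wave}) is
\[
a=C(v)+\sqrt K\,(F_1\cos\varphi-F_2\sin\varphi)=C(v)+\lambda'+O(K^{-1/2}).
\]
If $V'=Va$, then $Ve^{-\lambda}$ has generator
\begin{align*}
e^\lambda a\,e^{-\lambda}+e^\lambda(e^{-\lambda})'
&=\bigl(C(v)+\lambda'+[\lambda,\lambda']\bigr)-\bigl(\lambda'+\tfrac12[\lambda,\lambda']\bigr)+O(K^{-1/2})\\
&=C(v)+\frac1{2q}\bigl[F_1\sin\varphi+F_2\cos\varphi,\ F_1\cos\varphi-F_2\sin\varphi\bigr]+O(K^{-1/2})\\
&=C(v)-\frac{[F_1,F_2]}{2q}+O(K^{-1/2}).
\end{align*}
Since $e^{\lambda}\to1$ at both endpoints, (\ref{eq:stab}) proves (\ref{eq:avg}).

For mixing, write $f=f_1+if_2$ and $\tau(v)=\tau_1+i\tau_2$. Then $F_1=-2qf_2H/\epsilon+\epsilon\tau_1$ and $F_2=2qf_1H/\epsilon+\epsilon\tau_2$, so
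\[
-\frac{[F_1,F_2]}{2q}=f_1[H,\tau_1]+f_2[H,\tau_2]-\frac{\epsilon^2}{2q}[\tau_1,\tau_2].
\]
Letting $\epsilon\to0$ gives (\ref{eq:mix}). For rectification, $[F_1,F_2]=q^2\im(\bar\alpha\beta)[X,X']$, which gives (\ref{eq:rect}).

\section{Completeness of Gaussian nets}\label{app:core}

This Appendix proves Proposition~\ref{prop:core}. Throughout, $\Abg$ is independent of all other random variables. Call a random connection $A$ \emph{attainable} if the law of $U_{\Abg+A}$ is a weak limit of the laws of $U_{\Abg+A_k}$ for Gaussian nets $A_k$ satisfying (\ref{eq:small}). These laws live on the Polish space $C(\cS,G)$, where weak convergence is metrizable. Limits of attainable connections in this sense are therefore attainable. By (\ref{eq:stab}), this includes limits in law under locally uniform convergence of the connections themselves.

Equations (\ref{eq:mix}) and (\ref{eq:rect}) hold draw by draw, whatever the dependence between $C$ and $F$. Given a finite sum, we may thus replace terms of those two types by the corresponding waves, one at a time, with all other terms included in $C$. The law of the Wilson lines changes as little as we wish, and each $K$ may be taken arbitrarily large. If the connections obtained in this way are attainable, so is the original sum.

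We also use the following consequence of the central limit theorem. A standard complex Gaussian $\zeta$ is the limit in law of
\begin{equation}\label{eq:split}
M^{-1/2}\sum_{i=1}^M\overline{\zeta'_i}\,\zeta''_i\qquad(M\to\infty),
\end{equation}
where the $\zeta'_i,\zeta''_i$ are new independent standard complex Gaussians.

\medskip
\emph{Step 1: Color algebra}. In each simple ideal $\fg_\sigma$ of $\fg$, take the $\mathfrak{su}(2)$ subalgebra of a long root. Choose a basis $T_1^\sigma,T_2^\sigma,T_3^\sigma$ of it with $[T^\sigma_1,T^\sigma_2]=T^\sigma_3$ and cyclic permutations, and with $T_3^\sigma$ in the Cartan subalgebra. The sums $T_i=\sum_\sigma T_i^\sigma$ obey the same relations.

Call $H\in\fg$ a \emph{bracket} if $H=[H',H'']$ for some $H',H''\in\fg$. Every element of an $\mathfrak{su}(2)$ subalgebra is a bracket. Let $\mathcal L$ be the set of finite products of operators $\ad H$ with $H$ a bracket.

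\begin{lemma}\label{lem:color}
Every element of $\fg$ is a non-negative linear combination of elements $[LT_1,LT_2]$ with $L\in\mathcal L$.
\end{lemma}

\begin{proof}
The coroot of a long root pairs to $0$ or $\pm1$ with every root other than that root and its negative. Hence, for $h\in G$, the symmetric operator $-(\ad\Ad_hT_3^\sigma)^2$ has eigenvalues in $\{0,\frac14,1\}$. Its eigenspace for the eigenvalue $1$ is the plane $\Pi_h$ with basis $\Ad_hT_1^\sigma,\Ad_hT_2^\sigma$. Thus $(\ad\Ad_hT_3^\sigma)^{4k}$ converges to the orthogonal projection $\pi_h$ onto $\Pi_h$. Every product of such projections lies in the closure of $\mathcal L$.

Since $G$ is connected, we can join $h_0=1$ to any $h_r=h$ by a chain of small steps. In the stated bases, each map $\pi_{h_{i+1}}:\Pi_{h_i}\to\Pi_{h_{i+1}}$ is close to the identity matrix, so it has positive determinant. Also $\pi_1T_i=T_i^\sigma$ for $i=1,2$. Therefore $L=\pi_{h_r}\cdots\pi_{h_0}$ satisfies $[LT_1,LT_2]=c\,\Ad_hT_3^\sigma$ with $c>0$.

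The orbit of $T_3^\sigma$ spans $\fg_\sigma$ and contains $-T_3^\sigma$. The convex cone generated by the $[LT_1,LT_2]$ is thus dense in $\fg$. A dense convex subset of a finite-dimensional space is the whole space.
\end{proof}

\emph{Step 2: Copying amplitudes}. Fix $D\ge1$, frequencies $\omega_1,\dots,\omega_D\in\bR^d$, and polarizations $e_1,\dots,e_D\in\{n_1,\dots,n_d\}$. Take $2D$ independent standard complex Gaussians $\alpha_j$, $\beta_j(0)$, and define
\[
\beta_j(x)=\beta_j(0)\,e^{i\omega_j\cdot x},\qquad E_j=(\alpha_jT_1+\beta_jT_2)\otimes e_j .
\]
An \emph{envelope} is a polynomial in the $\alpha_j,\beta_j$ and their conjugates, with coefficients in $\fg_\bC\otimes\bR^d$. A set $\cF$ of envelopes is \emph{good} if every finite sum
\begin{equation}\label{eq:mod}
\sum_l\re\bigl(c_l\,F_l(x)\,\zeta_l\,e^{i\kappa_l\cdot x}\bigr),\qquad F_l\in\cF,\quad c_l\in\bC,\quad\kappa_l\in\bR^d,
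\end{equation}
is attainable. Here the $\zeta_l$ are standard complex Gaussians, independent of one another and of the $\alpha_j,\beta_j$. The same envelope may occur many times.

\begin{lemma}\label{lem:base}
The set $\cF_0$ consisting of the $E_j$ and the constants $H\otimes n_\nu$, with $H$ a bracket, is good.
\end{lemma}

\begin{proof}
The terms of (\ref{eq:mod}) with envelope $E_j$ add up to the single term $\re(\bar f_j[T_3,\tau_j])$, where
\[
f_j=\sum_{l:\,F_l=E_j}\bar c_l\,\bar\zeta_l\,e^{-i\kappa_l\cdot x},\qquad
\tau_j=(\beta_jT_1-\alpha_jT_2)\otimes e_j .
\]
In a term with envelope $[H',H'']\otimes n_\nu$, replace $\zeta_l$ by (\ref{eq:split}). This gives $M$ terms $\re(\bar f[H',\tau])$, with $f=\zeta'_i$ and $\tau=c_lM^{-1/2}\zeta''_ie^{i\kappa_l\cdot x}H''\otimes n_\nu$.

Replace all these terms using (\ref{eq:mix}). The result is real-linear in the Gaussian variables. Each variable occurs in exactly one plane wave, multiplied by a complex constant and an element of $\fg\otimes\bR^d$. Absorbing the phase of the constant into the Gaussian gives a net of the form (\ref{eq:net}).

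For fixed $\epsilon$, a replacement creates a fixed number of waves, with amplitudes $O(\sqrt K)$ and frequencies $Kn+O(1)$. They contribute $O(K^{1-s})$ to the sum in (\ref{eq:small}). Taking every $K$ large enough ensures (\ref{eq:small}).
\end{proof}

\emph{Step 3: Multiplying amplitudes}.

\begin{lemma}\label{lem:prod}
Suppose that $\cF$ is good and contains $F$ and $fH\otimes n_\nu$, where $f$ is a scalar polynomial and $H\in\fg$. Then $\cF\cup\{\bar f[H,F]\}$ is good.
\end{lemma}

\begin{proof}
In each term of (\ref{eq:mod}) with the new envelope, replace $\zeta_l$ by (\ref{eq:split}). This gives terms
\[
\re\Bigl(\overline{f\zeta'_i}\ \bigl[H,\ c_lM^{-1/2}F\zeta''_ie^{i\kappa_l\cdot x}\bigr]\Bigr).
\]
By (\ref{eq:mix}) with $n=n_\nu$, each of these can be replaced by
\[
\re\Bigl(\frac{2i\sqrt K}{\epsilon}\,(fH\otimes n_\nu)\,\zeta'_i\,e^{iKn_\nu\cdot x}\Bigr)
+\re\Bigl(\epsilon\sqrt K\,c_lM^{-1/2}F\,\zeta''_i\,e^{i(\kappa_l+Kn_\nu)\cdot x}\Bigr).
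\]
The resulting sum has the form (\ref{eq:mod}) with envelopes in $\cF$, so it is attainable.
\end{proof}

Let $\cF_*$ be the set generated from $\cF_0$ by this operation. It is good, since any one sum (\ref{eq:mod}) needs only finitely many applications of Lemma~\ref{lem:prod}. Taking $f=1$ shows that $\cF_*$ is closed under every $L\in\mathcal L$. For real $r,t$,
\[
[\,tT_1-rT_2,\ E_j\,]=(r\alpha_j+t\beta_j)\,T_3\otimes e_j .
\]
Hence $z\,T_3\otimes e_j\in\cF_*$ for each $z\in\{\alpha_j,\beta_j,\alpha_j+\beta_j\}$. It follows that $\cF_*$ is closed under $F\mapsto\bar z\,(\ad T_3)^4F$ for each of these $3D$ variables $z$. Since $(\ad T_3)^4E_j=E_j$, we conclude that
\begin{equation}\label{eq:mono}
\bar m\,LE_j\in\cF_*\quad\text{for every }j,\text{ every }L\in\mathcal L,\text{ and every monomial }m\text{ in the variables }z .
\end{equation}

\emph{Step 4: Removing the carriers}. Let $P_1,\dots,P_D$ be $\fg$-valued polynomials in the $3D$ intensities $|z|^2$. We claim that
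\begin{equation}\label{eq:poly}
\sum_j\im(\bar\alpha_j\beta_j)\,P_j\otimes e_j
\end{equation}
is attainable. By Lemma~\ref{lem:color}, it is a finite sum of terms
\[
-\tfrac12c^2\,|m|^2\,\im(\bar\alpha_j\beta_j)\,[LT_1,LT_2]\otimes e_j,\qquad c\in\bR .
\]
Multiply each term by its own factor $M^{-1}\sum_{i\le M}|\zeta_i|^2$, built from new Gaussians. These factors tend to $1$ almost surely. By (\ref{eq:rect}), each resulting summand can be replaced by
\[
\sqrt K\,\re\bigl(cM^{-1/2}\,\bar m\,LE_j\,\zeta_i\,e^{iKe_j\cdot x}\bigr).
\]
The sum of these waves is attainable by (\ref{eq:mono}), which proves the claim.

Let $\vartheta_j(x)=\arg(\bar\alpha_j\beta_j(x))=\omega_j\cdot x+y_j$. The phases $y_j$ are independent and uniform, and
\[
\sin\vartheta_j=\frac{\im(\bar\alpha_j\beta_j)}{|\alpha_j||\beta_j|},\qquad
\cos\vartheta_j=\frac{|\alpha_j+\beta_j|^2-|\alpha_j|^2-|\beta_j|^2}{2|\alpha_j||\beta_j|}.
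\]
Consider the event that all $|\alpha_j|,|\beta_j|$ lie in $[1/r,r]$. Its probability tends to $1$ as $r\to\infty$. On this event the intensities stay, for all $x$, in a compact set on which $\cos\vartheta_j$ and $1/(|\alpha_j||\beta_j|)$ are continuous functions of them. Applying the Weierstrass theorem to (\ref{eq:poly}), we find that
\begin{equation}\label{eq:angles}
\sum_{j=1}^D\sin\vartheta_j\ \widetilde P_j(\cos\vartheta_1,\dots,\cos\vartheta_D)\otimes e_j
\end{equation}
is attainable for all $\fg$-valued polynomials $\widetilde P_j$. This holds for every choice of $D$, $\omega_j$ and $e_j$.

\medskip
\emph{Step 5: Odd periodic connections}. Let $\Bper$ be odd and $\ell\bZ^d$-periodic, and let $Y$ be uniform in a period cell. We show that $\Bper(x+Y)$ is attainable. Put $\psi=2\pi(x+Y)/\ell$. By Fej\'er's theorem, it suffices to treat finite sums
\begin{equation}\label{eq:sine}
\sum_{k,\nu}\sin(k\cdot\psi)\,X_{k,\nu}\otimes n_\nu,\qquad X_{k,\nu}\in\fg,\quad k\in\bZ^d\setminus\{0\}.
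\end{equation}
Choose an integer $Q$ with $|k_\mu|<Q/2$ for all $k$ that occur. On this range, $J(k)=\sum_{\mu=1}^dQ^\mu k_\mu$ is injective, so $J(k)\neq0$ for $k\ne0$.

Take rationally independent real numbers $r_1,\dots,r_d$ and new independent uniform phases $Y'_\nu$. Define $D=2d$ angles by
\[
\chi_\nu=Kr_\nu\,n_1\cdot x+Y'_\nu,\qquad
\phi_\mu=\psi_\mu+Q^\mu\sum_{\nu=1}^d\chi_\nu .
\]
These are affine in $x$, and their values at $x=0$ are independent and uniform modulo $2\pi$. We may therefore use them as the $\vartheta_j$ in (\ref{eq:angles}), assigning the polarization $n_\nu$ to $\chi_\nu$. The function
\[
S_{k,\nu}=\sin\bigl(J(k)\chi_\nu\bigr)\prod_{\rho\ne\nu}\cos\bigl(J(k)\chi_\rho\bigr)\prod_\mu\cos(k_\mu\phi_\mu)
\]
is $\sin\chi_\nu$ times a polynomial in the cosines of the angles. Every $\fg$-valued linear combination of the $S_{k,\nu}\,n_\nu$ is thus attainable, for every $K$.

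By the product-to-sum formulas, $S_{k,\nu}$ is the average of
\[
\sin\Bigl(\sum_\rho\bigl(\varepsilon'_\rho J(k)-J(\varepsilon k)\bigr)\chi_\rho-(\varepsilon k)\cdot\psi\Bigr)
\]
over $\varepsilon,\varepsilon'\in\{\pm1\}^d$ with $\varepsilon'_\nu=1$, where $(\varepsilon k)_\mu=\varepsilon_\mu k_\mu$. If some $\chi_\rho$ has a nonzero coefficient, the term oscillates with a nonzero multiple of $Kn_1$ as its fast frequency. By Appendix~\ref{app:avg}, it drops out of transversal Wilson lines as $K\to\infty$.

If all the coefficients vanish, then $\rho=\nu$ gives $\varepsilon k=k$, and hence $\varepsilon'_\rho=1$ for all $\rho$. These terms contribute $-c_k\sin(k\cdot\psi)$ with $c_k>0$. Therefore $-\sum_{k,\nu}c_k^{-1}S_{k,\nu}X_{k,\nu}\otimes n_\nu$ has (\ref{eq:sine}) as its limit, and (\ref{eq:sine}) is attainable.

\medskip
\emph{Step 6: Symmetric connections}. A standard periodization argument completes the proof of Proposition~\ref{prop:core}.

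\begin{lemma}\label{lem:per}
Every symmetric random connection $B$ is a limit in law, under locally uniform convergence, of connections $\Bper(x+Y)$ with $\Bper$ deterministic, odd and periodic.
\end{lemma}

\begin{proof}
Fix a window $[-r,r]^d$ and finitely many bounded continuous functions of the field in that window. Divide the torus $\bR^d/2M\ell\bZ^d$ into the cubes $\ell(z+[0,1]^d)$, $z\in\bZ^d$. The map $x\mapsto-x$ pairs these cubes and fixes none of them.

On one cube of each pair, place an independent sample of $B$. Multiply it by a continuous cutoff that vanishes on the boundary of the cube and equals $1$ at distance at least $1$ from it. Define the field on the partner cube by oddness. By symmetry, that cube also carries a cut-off sample of $B$.

For all but a fraction $2d(r+1)/\ell$ of the shifts $Y$, the shifted window lies in the region of one cube where the cutoff equals $1$. Average a test function over these shifts. The contributions of the different pairs are i.i.d., and their mean is the expectation under $B$. Take $\ell$ large and then $M$ large. By the law of large numbers, some choice of the samples approximates all the test expectations as closely as we wish.
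\end{proof}

\section{Density of continuous connections}\label{app:dense}

Smooth connections are known to be dense among generalized connections for suitable classes of paths; see \cite{Fleischhack}. We need a version that preserves translation invariance in law.

We use the Rokhlin lemma for $\bZ^r$ \cite{Conze,KW}. Consider a free measure-preserving action of $\bZ^r$ on a non-atomic standard probability space. For every finite box $\Delta\subset\bZ^r$ and every $\delta>0$, there is a measurable set $\Omega$ whose translates by $\Delta$ are disjoint and have total measure greater than $1-\delta$.

\begin{lemma}\label{lem:dense}
Let $G$ be compact and connected, and let $d\ge2$. In a symmetric theory on $(\Gamma,\cD)$, the joint law of finitely many link variables $U(x_i,y_i)$ is a weak limit of the joint laws of $U_B(x_i,y_i)$ for symmetric random connections $B$.
\end{lemma}

\begin{proof}
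Enlarge the family of links so that it is closed under $x\mapsto-x$. It is then enough to find translation-invariant $B$, because the equal mixture of $B(x)$ and $-B(-x)$ is symmetric and approximates the same law. Let $v_1,\dots,v_J$ be pairwise non-parallel unit vectors, with link $i$ parallel to $v_{j(i)}$. Fix $\delta>0$.

The endpoints generate a group $\Gamma_0\cong\bZ^r$. Since it is countable, we can choose $\ell$ with $\Gamma_0\cap\ell\bZ^d=\{0\}$. Then $\Gamma_0$ acts freely by translations on $\mathbb T=\bR^d/\ell\bZ^d$. Choose a box $\Delta\subset\Gamma_0$ so large that, for all but a fraction $\delta$ of $\gamma\in\Delta$, every $\gamma+x_i$ and $\gamma+y_i$ lies in $\Delta$. Call such $\gamma$ interior. Let $\Omega\subset\mathbb T$ be given by the Rokhlin lemma.

On each line parallel to $v_j$ that meets $\Delta$, choose a point $x_*\in\Delta$. For a sample of the theory, set $g_j(\gamma)=U(x_*,\gamma)$ at the points $\gamma\in\Delta$ on that line. Then $U(\gamma,\gamma')=g_j(\gamma)^{-1}g_j(\gamma')$ along the line. Normalized Lebesgue measure on $\Omega$ is non-atomic. We can therefore realize the finite random array $(g_j(\gamma))$ as a measurable function $(g_j(\gamma;z))$ of $z\in\Omega$.

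Define $h_j:\mathbb T\to G$ by $h_j(z+\gamma)=g_j(\gamma;z)$ for $z\in\Omega$ and $\gamma\in\Delta$, and by $h_j=1$ elsewhere. For $Y$ uniform on $\mathbb T$, consider
\begin{equation}\label{eq:tuple}
\bigl(h_{j(i)}(Y+x_i)^{-1}\,h_{j(i)}(Y+y_i)\bigr)_i .
\end{equation}
Conditionally on $Y\in\Omega+\gamma$ with $\gamma$ interior, this has the law of $(U(\gamma+x_i,\gamma+y_i))_i$, which is the target law. The total variation error is thus at most $2\delta$.

Each $h_j$ is a limit in measure of smooth maps. First approximate it by a map that is constant on small cubes. The exponential map of $G$ is onto, so on each cube we can write that constant as $e^X$. Then replace it by $e^{\upsilon(x)X}$, where $\upsilon$ is a smooth cutoff supported inside the cube and equal to $1$ on most of it. We may therefore assume that the $h_j$ are smooth, at the cost of an arbitrarily small weak error in the law of (\ref{eq:tuple}).

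It remains to combine the directions into one connection. Since $d\ge2$, there are vectors $m_j$ with $m_j\cdot v_j=0$ and $m_j\cdot v_{j'}\neq0$ for $j'\ne j$. Let $\rho$ be continuous and $1$-periodic with mean zero, and equal to $1$ on a fraction at least $1-\delta$ of its period. With new independent $t_j$ uniform on $[0,1]$, put
\[
B(x)=\sum_{j=1}^J\rho(Km_j\cdot x+t_j)\ \bigl(h_j^{-1}\partial_{v_j}h_j\bigr)(x+Y)\otimes v_j .
\]
Translations are absorbed into $Y$ and the $t_j$, so the law of $B$ is translation invariant.

Along link $i$, the terms with $j\ne j(i)$ drop out as $K\to\infty$, uniformly in $Y$ and the $t_j$, by Appendix~\ref{app:avg}. In the remaining term, the factor $\rho$ is constant along the link and equals $1$ with probability at least $1-\delta$. On that event, the Wilson line of this term is exactly the $i$th entry of (\ref{eq:tuple}). The number of links is fixed and $\delta$ is arbitrary, so the lemma follows.
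\end{proof}

\end{document}
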